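# Faster than geometric: the optimal convergence rate of gradient methods for sparse recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient methods recover an $s$-sparse vector in $\mathbb R^d$ from $n$ Gaussian samples at a geometric rate, and the best known contraction factor is of order $s\log(ed/s)/n$. We ask what the best possible convergence curve is. We show that the minimax squared error after $T$ gradient evaluations, relative to the initial error and down to the statistical precision, is
$$\Big\{\Theta(1)\,\frac sn\Big(1+\frac{\log(ed/s)}{T}\Big)\Big\}^T .$$
The optimal curve therefore decays factorially at first, and then geometrically at a rate that does not involve $d$. A simple thresholding iteration attains it for all $T$ simultaneously. The lower bound covers every adaptive method, for $T$ up to $s$ divided by a logarithm of the sample size and signal-to-noise ratio. When $n\sim2\alpha s\log(d/s)$, we also find the exact limit of the minimax error. As the noise vanishes, this limit equals $1$ for $\alpha\le1$, and is within a factor $\alpha/(\alpha-1)$ of $(\alpha T)^{-T}$ for $\alpha>1$. For low-rank matrices, in contrast, geometric convergence is optimal.

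## 1 Introduction

In a large regression problem, the cost of an estimator is largely the number of passes that it makes over the data. For sparse linear regression, the accuracy available with unlimited passes is well understood: with $n$ samples, $d$ covariates, $s$ nonzero coefficients and noise variance $\sigma^2$, the squared error is of order $\sigma^2s\ell/n$, where
$$\ell:=\log(ed/s).$$
First-order methods make one pass per iteration. Their cost is thus set by how quickly they approach this level.

Agarwal, Negahban and Wainwright [1] proved that projected and composite gradient descent approach it geometrically, even though the loss is not strongly convex. They also observed that the rate depends on the dimension. In their Figure 1, the logarithm of the error falls along a straight line whose slope is governed by $n/(s\log d)$, and they read this as a sign that larger problems are harder. Oymak, Recht and Soltanolkotabi [15, Theorem 2.2] sharpened the guarantee for isotropic Gaussian designs, obtaining a relative squared error of $(Cs\ell/n)^T$ after $T$ steps, plus the statistical term. To our knowledge, this is the fastest rate known uniformly over sparse vectors. Geometric rates also hold for iterative hard thresholding [3], including an adaptive version due to Ndaoud [13].

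This paper asks whether the straight line, and its dependence on $d$, are forced by the problem. The contraction $s\ell/n$ is indeed optimal for one step. However, the worst case cannot repeat itself, and the optimal error after $T$ steps is smaller by a factor of about $\min\{T,\ell\}^T$.

To see why, consider an isotropic design with no noise. A gradient at a point with squared error $e$ reveals the unknown vector through noise of variance about $e/n$ per coordinate. Coefficients smaller than $\sqrt{2\ell e/n}$ are lost among the null coordinates. If all $s$ coefficients lie just below this level, the error contracts by only $2s\ell/n$. But the next gradient is less noisy, and these coefficients are then visible. Each coefficient can thus obstruct essentially one step, and a signal that resists $T$ steps must divide its coefficients among them. With $s/T$ coefficients per step, the contraction becomes $2s\ell/(nT)$. We make this accounting exact, and show that no method can do better.

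Several ingredients have precedents. Thresholds proportional to the residual appear in stagewise matching pursuit [10] and approximate message passing (AMP) [9]. Needell and Tropp [14] bound the iteration count of CoSaMP by sorting the coefficients into magnitude bands, which is the closest antecedent of our counting argument. Chen et al. [6] obtain superlinear behavior by switching to conjugate gradients once the support is found, whereas our gain arises while it is being found. Takeuchi [17] derives the state evolution of AMP under sublinear sparsity for a fixed law of the nonzero coefficients.

On the side of lower bounds, the principle that a first-order step is no more informative than a Gaussian denoising problem is due to Celentano, Montanari and Wu [5]; see also [12]. Those results concern Lipschitz iterations with $n$ proportional to $d$. We need a finite-sample form for very sparse signals with many scales, and we prove one using Gaussian conditioning, as in [2] and in the query lower bounds of [4, 16].

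Section 2 defines the class of methods and the algorithm. Section 3 states the results. Section 4 proves them from several lemmas, whose proofs are in the appendices.

## 2 Background and problem formulation

### 2.1 Observation model and gradient methods

We observe
$$y=X\theta^*+\sigma w,\qquad w\sim N(0,I_n),$$
where $X\in\mathbb R^{n\times d}$ has i.i.d. $N(0,\Sigma)$ rows and is independent of $w$. The covariance is known and satisfies $I\preceq\Sigma\preceq KI$. The unknown vector lies in
$$\Theta(s,R)=\{\theta\in\mathbb R^d:\ \|\theta\|_0\le s,\ \|\theta\|\le R\},$$
where $\|\cdot\|$ is the Euclidean norm. The loss is $\mathcal L_n(\theta)=\|y-X\theta\|^2/(2n)$. The letters $c,C,C_0,C_1,\dots$ denote positive constants depending at most on $K$, and $g$ denotes a standard Gaussian vector.

**Definition 1.** A *$T$-step gradient method* chooses $T$ points adaptively, receives $\mathcal L_n$ and $\nabla\mathcal L_n$ at each, and outputs an estimate $\hat\theta$. It may be randomized, may know $(n,d,s,R,\sigma,\Sigma)$, and has unlimited computation.

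Our lower bounds hold for a larger class.

**Definition 2.** A *$(T,B)$-method* is given $y$ and works in $T$ rounds. In each round it obtains $B$ right products $Xv$, followed by $B$ left products $X^\top u$. Each query may depend on all earlier answers.

A $T$-step gradient method is a $(T,1)$-method. Let $\mathfrak M_T$ be the infimum of those $e$ for which some $T$-step gradient method satisfies
$$\mathbb P_{\theta^*}\big(\|\hat\theta-\theta^*\|^2\le e\big)\ge\tfrac12\qquad\text{for all }\theta^*\in\Theta(s,R).$$
Define $\mathfrak M_{T,B}\le\mathfrak M_T$ in the same way for $(T,B)$-methods. We measure distance to $\theta^*$ so that methods aimed at different objectives can be compared. Distance to the Lasso solution, used in [1], differs from it by at most the Lasso's statistical error.

### 2.2 Thresholding at the residual level

Given $\lambda>0$, start from $\theta^0=0$ and iterate
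$$z^t=\theta^t-\Sigma^{-1}\nabla\mathcal L_n(\theta^t),\qquad \tau_t^2=\frac{2\lambda^2\mathcal L_n(\theta^t)}n,\qquad \theta_j^{t+1}=z_j^t\,\mathbb 1\{|z_j^t|>\tau_t\}.\tag{1}$$
For $\Sigma=I$, this is a composite gradient step with an $\ell_0$ penalty whose weight is proportional to the current loss. It does not use $R$, $\sigma$ or $T$.

### 2.3 The cost of an error sequence

For a sequence $e_0\ge e_1\ge\dots\ge e_T\ge0$, define
$$\mathcal C_\sigma(e_0,\dots,e_T)=\sum_{t=1}^{T-1}\frac{e_t-e_{t+1}}{\sigma^2+e_{t-1}}+\frac{e_T}{\sigma^2+e_{T-1}}.\tag{2}$$
The numerator of the $t$-th term is the signal energy hidden for the last time at step $t$. The denominator is proportional to the energy that one coefficient can hide at that step. Thus $\mathcal C_\sigma$ measures how many coefficients are needed to produce the sequence. For $\alpha,\sigma>0$, set
$$\Psi_T(\alpha,\sigma)=\max\big\{e_T:\ 1=e_0\ge\dots\ge e_T\ge0,\ \ \mathcal C_\sigma(e_0,\dots,e_T)\le1/\alpha\big\}.\tag{3}$$

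## 3 Main results and some consequences

### 3.1 The optimal rate

**Theorem 1.** *There are constants $C_1,C_2,C_3\ge1$ with the following property. Let $\lambda^2=C_1\ell$ and $n\ge C_3s\ell$. For any $s$-sparse $\theta^*$ and any $\sigma\ge0$, with probability at least $1-e^{-s}$, the iterates (1) satisfy*
$$\|\theta^T-\theta^*\|^2\le\Big\{C_2\frac sn\Big(1+\frac\ell T\Big)\Big\}^T\|\theta^*\|^2+C_2\frac{\sigma^2s\ell}n\qquad\text{for all }T\ge1.$$

**Remarks.** There is no assumption on the sizes of the nonzero coefficients, and the support need never be identified. For $T\le\ell$, the first term decays like $(Cs\ell/(nT))^T$. For $T\ge\ell$, it is at most $(2C_2s/n)^T\|\theta^*\|^2$, which does not involve $d$.

The next result shows that both regimes are optimal. For $\sigma>0$, write $M=(1+KR^2/\sigma^2)^{1/2}$.

**Theorem 2.** *There is a constant $c$ such that, if $\sigma>0$, $n\ge s\ell$ and $BT\log(2nM)\le cs$, then*
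$$\mathfrak M_{T,B}\ge\Big\{c\,\frac sn\Big(1+\frac\ell T\Big)\Big\}^TR^2+c\min\Big\{R^2,\frac{\sigma^2s\ell}n\Big\}.$$

**Remarks.** The bound applies to methods with momentum, memory or learned updates, and to those that evaluate many gradients in parallel. The part $(cs/n)^TR^2$ holds even when the support is known. Hence, after $\ell$ steps, not knowing the support costs only a constant factor per step. Some restriction on $BT$ is necessary, since without noise $2s$ left products already determine $\theta^*$.

Together, the theorems determine how many gradients are needed to reach statistical precision. Let $\Lambda=\log\{nR^2/(\sigma^2s\ell)\}$, and let $T^*$ be the least $T\ge1$ with $\mathfrak M_T\le2C_2\sigma^2s\ell/n$.

**Corollary 1.** *If $n\ge Cs\ell$, $\Lambda\ge C$ and $\Lambda(\Lambda+\log n)\le cs$, then*
$$T^*\asymp\left\lceil\frac{\Lambda}{\log\frac n{s\ell}+\log\min\{\Lambda,\ell\}}\right\rceil .$$

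The geometric guarantee of [15] corresponds to omitting the second term of the denominator.

### 3.2 Exact asymptotics

Theorems 1 and 2 differ by a constant factor per step. In the scaling under which the curves of [1] coincide, we can remove this gap.

**Theorem 3.** *Let $\Sigma=I$ and $R=1$, and fix $T\ge1$ and $\alpha,\sigma>0$. Suppose that*
$$s\to\infty,\qquad d/s\to\infty,\qquad \frac n{2s\log(d/s)}\to\alpha,\qquad B=o(n/\log n).$$
*Then $\mathfrak M_T$ and $\mathfrak M_{T,B}$ both converge to $\Psi_T(\alpha,\sigma)$. If $\alpha\le1+\sigma^2$, the limit equals $1$. Otherwise, it is attained by iteration (1) with $\lambda^2=2\ell+4\log\ell$.*

The function $\Psi_T(\alpha,\sigma)$ is nondecreasing in $\sigma$. Write $\Psi_T(\alpha)$ for its limit as $\sigma\downarrow0$.

**Corollary 2.** *We have $\Psi_T(\alpha)=1$ for $\alpha\le1$. For $\alpha>1$, with the convention $0^0=1$,*
$$(\alpha T)^{-T}\le\Psi_T(\alpha)\le\min\Big\{\frac\alpha{\alpha-1}(\alpha T)^{-T},\ (T-1)^{-(T-1)}\Big\}.$$

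At $\alpha=2$, for example, one gradient can at best halve the worst-case squared error, yet eight gradients divide it by more than $2\times10^9$.

Sample sizes near $2s\log(d/s)$ are a familiar barrier in sparse regression [11]. Corollary 2 shows that gradient methods do not slow down without bound as this barrier is approached from above. Six gradients divide the error by at least $3125$ for every $\alpha>1$, while no fixed number helps for $\alpha\le1$. These are statements about the limit, and our bounds approach it only at a rate polynomial in $1/\ell$.

### 3.3 Low-rank matrices

The analysis in [1] gives parallel rates for sparse vectors and low-rank matrices. Their optimal rates behave differently. Take $d=p^2$, and replace $\Theta(s,R)$ by the set of $p\times p$ matrices with rank at most $r$ and Frobenius norm at most $R$.

**Corollary 3.** *If $\sigma>0$, $n\ge rp$ and $BT\log(2nM)\le c\,rp$, then $\mathfrak M_{T,B}\ge(c\,rp/n)^TR^2$.*

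For $\Sigma=I$ and $n\ge Crp$, projected gradient descent attains $(Crp/n)^TR^2$ up to the statistical error [15, Theorem 2.2]. So for matrices, the geometric rate is the optimal one.

## 4 Proofs

### 4.1 Proof of Theorem 1

Fix a set $S$ of size $s$ containing the support of $\theta^*$, and put
$$\rho^2(\theta)=\sigma^2+\|\Sigma^{1/2}(\theta-\theta^*)\|^2.$$
For an integer $k\ge0$, let $\delta_k$ be the least number such that, for every $J\supseteq S$ with $|J\setminus S|\le k$ and every $\theta$ supported in $J$,
$$\big\|(\theta-\Sigma^{-1}\nabla\mathcal L_n(\theta)-\theta^*)_J\big\|\le\delta_k\rho(\theta),\qquad|2\mathcal L_n(\theta)-\rho^2(\theta)|\le\delta_k\rho^2(\theta).\tag{4}$$
For $a,b>0$, define
$$F_{a,b}(x)=ax+\sum_j(\theta_j^*)^2\,\mathbb 1\{(\theta_j^*)^2\le bx/s\}.$$
This function is nondecreasing in $a$, $b$ and $x$, and $F_{a,b}(x)\le(a+b)x$. We use three lemmas, proved in Appendix A.

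**Lemma 1.** *If $s+k\ell\le n$, then $\delta_k^2\le C_0(s+k\ell)/n$ with probability at least $1-e^{-2s}$.*

**Lemma 2.** *Suppose that $\theta^t$ and $\theta^{t+1}$ each have at most $k$ nonzero entries outside $S$. For any $\eta>0$ and $\delta\ge\delta_{2k}$,*
$$\|\theta^{t+1}-\theta^*\|^2\le F_{a,b}\big(\rho^2(\theta^t)\big),\qquad a=(1+1/\eta)^2\delta^2,\quad b=(1+\eta)^2(1+\delta)\frac{\lambda^2s}n .$$

The third lemma shows that $a$ is paid at every step, but $b$ only once.

**Lemma 3.** *Let $\nu\ge0$, $e_0>0$ and $e_{t+1}=F_{a,b}(\nu^2+e_t)$. If $e_1\le e_0$, then the sequence is nonincreasing and $\mathcal C_\nu(e_0,\dots,e_T)\le Ta+b$ for all $T\ge1$.*

Set $k=\lfloor s/\ell\rfloor$ and $C_1=6C_0$. Note that $k\ell\le s\le(k+1)\ell\le2s\ell$. For $C_3$ large, Lemma 1 shows that with probability at least $1-2e^{-2s}\ge1-e^{-s}$,
$$\delta_{2k}^2\le\frac{3C_0s}n,\qquad\delta_{2k+1}^2\le\frac{3C_0(k+1)\ell}n\le\frac14 .$$
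We work on this event.

We first claim that every iterate has at most $k$ nonzero entries outside $S$. A similar induction, with $s$ in place of $k$, appears in [13]. The smaller count is what keeps $\ell$ out of $\delta_{2k}$.

The claim holds for $\theta^0$. Suppose that it holds for $\theta^t$, and that $k+1$ coordinates outside $S$ pass the threshold. Let $J$ consist of these coordinates, $S$, and the support of $\theta^t$. Then (4) gives
$$(k+1)\frac{\lambda^2\rho^2(\theta^t)}{2n}\le(k+1)\tau_t^2<\delta_{2k+1}^2\rho^2(\theta^t)\le(k+1)\frac{3C_0\ell\,\rho^2(\theta^t)}n .$$
The two ends are equal, a contradiction. This proves the claim.

Now apply Lemma 2 with $\eta=1$, and use $\rho^2(\theta^t)\le2K\max\{\|\theta^t-\theta^*\|^2,\sigma^2/K\}$. With $a=24KC_0s/n$ and $b=12K\lambda^2s/n$, we obtain
$$\|\theta^{t+1}-\theta^*\|^2\le\max\big\{F_{a,b}(\|\theta^t-\theta^*\|^2),\ (a+b)\sigma^2/K\big\}.$$
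For $C_3$ large, $a+b\le1/2$. Define $e_0=\|\theta^*\|^2$ and $e_{t+1}=F_{a,b}(e_t)$. By induction,
$$\|\theta^t-\theta^*\|^2\le\max\{e_t,\ (a+b)\sigma^2/K\}.$$

If $e_0=0$, we are done. Otherwise, the ratios $r_t=e_t/e_{t-1}$ lie in $(0,1/2]$, so Lemma 3 with $\nu=0$ yields
$$\frac12\sum_{t=1}^Tr_t\le\mathcal C_0(e_0,\dots,e_T)\le Ta+b.$$
By the arithmetic-geometric mean inequality, $e_T=e_0\prod_tr_t\le\{2(a+b/T)\}^Te_0$. ∎

### 4.2 Proof of Theorem 2

We compare gradient methods with denoising. Call a prior $\pi$ *$(\gamma,e,H)$-hard* if, for $\theta\sim\pi$, every possibly randomized estimator based on $\sqrt\gamma\,\theta+g$ satisfies
$$\mathbb P\big(\|\hat\theta-\theta\|^2<e\big)\le\exp(-H).$$
The following three results are proved in Appendix B.

**Proposition 1.** *Let $\pi$ be supported in the ball of radius $R$. Let $\sigma,H>0$, $\eta\in(0,1]$ and $e_0,\dots,e_T\ge0$. Suppose that $\pi$ is $(\gamma_t,e_t,H)$-hard for $t=0,\dots,T$, where*
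$$\gamma_0=0,\qquad\gamma_t\ge\frac{(1+\eta)Kn}{\sigma^2+e_{t-1}}\quad(t\ge1).$$
*If $BT<\min\{n,d\}$ and $\theta^*\sim\pi$, then every $(T,B)$-method satisfies*
$$\mathbb P\big(\|\hat\theta-\theta^*\|^2<e_T/K\big)\le\frac{C\,BT\log(2nM)}{\min\{H,\eta^2n\}} .$$

Our priors are built from spikes, as in the theory of sparse normal means [8]. Let $m=\lfloor d/s\rfloor$, and fix $s$ disjoint blocks of $m$ coordinates. A *layer of size $N$ and height $\mu$* occupies $N$ blocks. Each has one entry equal to $\mu$, at a uniformly random position, and zeros elsewhere. All positions are independent, distinct layers use distinct blocks, and unused coordinates are zero.

**Lemma 4.** *Let $\eta\in(0,1/2]$ and $m\ge m_0(\eta)$. Consider a prior made of layers, one of which has size $N$ and height $\mu$. If $\gamma\mu^2\le2(1-\eta)\log m$, then any estimator based on $\sqrt\gamma\,\theta+g$ has squared error at least $(1-\eta)^3N\mu^2$ on that layer, except with probability $\exp(-\eta^3N\log m/32)$.*

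**Lemma 5.** *Let $\pi$ be the law $N(0,\frac{R^2}{2s}I_s)$ on $s$ fixed coordinates, conditioned on $\|\theta\|\le R$. For every $\gamma\ge0$, this prior is $\big(\gamma,\ \frac s{32(\gamma+2s/R^2)},\ s-\log2\big)$-hard.*

We apply Proposition 1 with $\eta=1$ three times, always with $H\ge s/2048$. For $c$ small, the hypotheses of the theorem force $s\ge2$ and $BT\le s/2$, and they make the probability bound less than $1/2$. Each application therefore gives $\mathfrak M_{T,B}\ge e_T/K$. Let $m_1\ge m_0(1/2)$ be a constant such that $m\ge m_1$ implies $\log m\ge\ell/2$.

*(i) A fixed support.* Take the prior of Lemma 5, with
$$e_0=\frac{R^2}{64},\qquad\gamma_t=\frac{2Kn}{e_{t-1}},\qquad e_t=\frac s{64\gamma_t}=\frac s{128Kn}\,e_{t-1}.$$
Since $\gamma_t\ge2s/R^2$ for $t\ge1$, the prior has the required hardness. Hence $\mathfrak M_{T,B}\ge(cs/n)^TR^2$. This gives the first term of the theorem if $T>\ell$ or $m<m_1$, since $\ell/T$ is then bounded.

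*(ii) One layer for each step.* Suppose that $T\le\ell$ and $m\ge m_1$. Let $N=\lfloor s/(T+1)\rfloor\ge s/(4T)$, and set
$$e_0=\frac{R^2}{16},\qquad\gamma_t=\frac{2Kn}{e_{t-1}},\qquad e_t=\frac{N\log m}{16Kn}\,e_{t-1}.$$
Use $T+1$ layers of size $N$, with heights given by $\mu_t^2=8e_t/N$ for $t=0,\dots,T$. Since $e_t\le e_{t-1}/16$, we have $\|\theta\|^2=8\sum_te_t\le R^2$.

Also $\gamma_t\mu_t^2\le\log m$. Lemma 4 with $\eta=1/2$, applied to layer $t$, shows that the prior is $(\gamma_t,e_t,H)$-hard with $H=N\log m/256\ge s/2048$. Hence $\mathfrak M_{T,B}\ge\{cs\ell/(nT)\}^TR^2$, which gives the first term in the remaining case.

*(iii) The statistical term.* Take $e_0=\dots=e_{T-1}=0$, and $\gamma_t=\gamma:=2Kn/\sigma^2$ for $t\ge1$. If $m\ge m_1$, use one layer of size $s$ with $\mu^2=\min\{R^2/s,(\log m)/\gamma\}$, and $e_T=s\mu^2/8$. If $m<m_1$, use Lemma 5. In both cases, $e_T\ge c\min\{R^2,\sigma^2s\ell/n\}$.

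Averaging the bounds for the two terms and decreasing $c$ completes the proof. ∎

### 4.3 Proof of Theorem 3

**Upper bound.** If $\alpha\le1+\sigma^2$, the constant sequence is feasible in (3). So $\Psi_T(\alpha,\sigma)=1$, which the estimate $0$ attains. Suppose that $\alpha>1+\sigma^2$, and run (1) with $\lambda^2=2\ell+4\log\ell$.

For $j\notin S$, consider the same iteration with coordinate $j$ forced to zero. Its residuals $\xi^0,\xi^1,\dots$ are independent of the column $X_j$. The two iterations agree until coordinate $j$ is first selected. If this happens within $T$ steps, then $|\langle X_j,\xi^t\rangle|>\lambda\|\xi^t\|$ for some $t<T$, an event of probability at most $2Te^{-\lambda^2/2}$.

The expected number of coordinates outside $S$ selected within $T$ steps is thus at most $Ts/\ell^2$. By Markov's inequality, their number is at most $k=\lfloor s/\ell\rfloor$ with probability at least $1-T/\ell$.

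Apply Lemmas 1 and 2 with $\delta^2=3C_0s/n=O(1/\ell)$ and $\eta=\ell^{-1/4}$. The resulting parameters satisfy $a\to0$ and $b\to1/\alpha$. With probability tending to one, uniformly in $\theta^*$, we get $\|\theta^t-\theta^*\|^2\le e_t$ for all $t\le T$, where
$$e_0=1,\qquad e_{t+1}=F_{a,b}(\sigma^2+e_t).$$
Eventually $e_1\le(a+b)(1+\sigma^2)<1$, so Lemma 3 gives $e_T\le\Psi_T(1/(Ta+b),\sigma)$. Since $\mathcal C_\sigma$ is continuous on the compact set of nonincreasing sequences in $[0,1]$, the limit superior of this bound is at most $\Psi_T(\alpha,\sigma)$.

**Lower bound.** Let $(e_t^*)$ be a maximizer in (3). We have $e_T^*>0$, because $e_1=\dots=e_T=\epsilon$ is feasible for small $\epsilon>0$. Fix $\zeta\in(0,1)$, and put
$$f_0=1,\qquad f_t=(1-\zeta)e_t^*\quad(1\le t\le T),\qquad f_{T+1}=0.$$
This scaling increases no term of (2), and it strictly decreases the last. Thus $\mathcal C_\sigma(f_0,\dots,f_T)<1/\alpha$. We can therefore choose positive $p_0,\dots,p_T$ summing to one, with
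$$p_t>\alpha\,\frac{f_t-f_{t+1}}{\sigma^2+f_{t-1}}\qquad(1\le t\le T).\tag{5}$$

For $t=0,\dots,T$, use a layer of size $N_t=\lfloor p_ts\rfloor$ with $\mu_t^2=(f_t-f_{t+1})/N_t$. This prior is supported in $\Theta(s,1)$. Set
$$e_t=(1-\eta)^3f_t,\qquad\gamma_0=0,\qquad\gamma_t=\frac{(1+\eta)n}{\sigma^2+e_{t-1}} .$$
By (5), for each sufficiently small fixed $\eta$ we eventually have $\gamma_t\mu_t^2\le2(1-\eta)\log m$ for every $t$.

Since $\gamma_t$ is nondecreasing, Lemma 4 applies at level $\gamma_t$ to every layer $u\ge t$. These layers have total energy $f_t$. By a union bound, the prior is $(\gamma_t,e_t,H)$-hard with $H$ of order $s\log m\asymp n$.

Proposition 1 now shows that any $(T,B)$-method has squared error below $e_T$ with probability $O(B\log n/n)\to0$. Hence
$$\liminf\mathfrak M_{T,B}\ge(1-\eta)^3(1-\zeta)\,\Psi_T(\alpha,\sigma).$$
Let $\eta\downarrow0$ and then $\zeta\downarrow0$. ∎

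### 4.4 Proofs of the corollaries

**Corollary 1.** Put $A=n/(s\ell)$, $D=\log(A\min\{\Lambda,\ell\})$ and $\phi(T)=T\log(A\min\{T,\ell\})$. We have $\frac sn(1+\frac\ell T)=\frac1A(\frac1\ell+\frac1T)$. For $A$ large, the first term in Theorem 1 is therefore at most $R^2e^{-\phi(T)/2}$, and the first term in Theorem 2 is at least $R^2e^{-2\phi(T)}$.

For $T=\lceil4\Lambda/D\rceil$, we have $AT\ge A\Lambda/\log(A\Lambda)\ge\sqrt{A\Lambda}$. Thus $\phi(T)\ge TD/2\ge2\Lambda$, and $T^*\le T$.

For $1\le T\le\Lambda/(4D)$, we have $T\le\Lambda$, so $\phi(T)\le\Lambda/4$. Theorem 2 applies because $T\log(2nM)\le C\Lambda(\Lambda+\log n)$. It gives $\mathfrak M_T\ge e^{\Lambda/2}\sigma^2s\ell/n$, which exceeds the target for $\Lambda$ large. ∎

**Corollary 2.** For $\alpha\le1$, the constant sequence is feasible for every $\sigma$. For $\alpha>1$, the sequence $e_t=(\alpha T)^{-t}$ is feasible for every $\sigma$, which gives the lower bound.

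Let $(e_t)$ be a limit point of maximizers as $\sigma\downarrow0$. Its entries are positive, so $\mathcal C_0(e_0,\dots,e_T)\le1/\alpha$. Put $r_t=e_t/e_{t-1}$ for $t\le T$, $r_{T+1}=0$, and $\kappa_t=r_t(1-r_{t+1})$. The constraint reads $\sum_{t=1}^T\kappa_t\le1/\alpha$.

Consider independent events of probabilities $r_2,\dots,r_{T+1}$. If any occurs, then some event occurs and the next does not. Hence
$$1-\prod_{t=2}^T(1-r_t)\le\sum_{t=2}^T\kappa_t\le\frac1\alpha-\kappa_1,$$
and so
$$e_T=\frac{\kappa_1\cdots\kappa_T}{\prod_{t=2}^T(1-r_t)}\le\frac{\kappa_1\cdots\kappa_T}{\kappa_1+1-1/\alpha}\le\min\Big\{\frac\alpha{\alpha-1}\,\kappa_1\cdots\kappa_T,\ \ \kappa_2\cdots\kappa_T\Big\}.$$
The arithmetic-geometric mean inequality gives both upper bounds. ∎

**Corollary 3.** Matrices supported on the first $r$ rows have rank at most $r$. Apply part (i) of Section 4.2 to these $rp$ coordinates, with $rp$ in place of $s$. That part needs only $n\ge s$, rather than $n\ge s\ell$. ∎

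## 5 Discussion

The statistical complexity $s\log(ed/s)$ of a sparse vector has two parts: about $s$ for the values of its coefficients, and the rest for their locations. The statistical error depends only on the sum. The optimal convergence rate separates them, because the values are paid for at every step and the locations only once. Low-rank matrices have no separate cost of location, and their optimal rate is geometric.

Our results leave three questions open. The upper bounds use the known covariance, and we do not determine the optimal curve when $\Sigma$ is unknown. The lower bounds require $\sigma>0$, although it may be extremely small. Finally, we have not shown that convex regularization prevents the faster rate.

## A Auxiliary results for Theorem 1

### A.1 Proof of Lemma 1

The matrix $G=[X\Sigma^{-1/2},\,w]$ is standard Gaussian. For $\theta,v\in\mathbb R^d$, put
$$f=(\Sigma^{1/2}(\theta^*-\theta),\sigma),\qquad f'=(\Sigma^{-1/2}v,0).$$
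Then $\|f\|=\rho(\theta)$, $\|f'\|\le\|v\|$ and $y-X\theta=Gf$. With $E=G^\top G/n-I$,
$$\langle v,\theta-\Sigma^{-1}\nabla\mathcal L_n(\theta)-\theta^*\rangle=\langle f',Ef\rangle,\qquad2\mathcal L_n(\theta)-\rho^2(\theta)=\langle f,Ef\rangle.$$

If $\theta$ and $v$ are supported in $J$, then $f$ and $f'$ lie in a fixed subspace of dimension $p\le2(s+k)+1$. By the Gaussian singular value bound [7, Theorem II.13], with probability at least $1-2e^{-u^2/2}$, every unit vector $f$ in this subspace satisfies $\big|\|Gf\|-\sqrt n\big|\le\sqrt p+u$. The compression of $E$ to the subspace then has norm at most $2\epsilon+\epsilon^2$, where $\epsilon=(\sqrt p+u)/\sqrt n$.

The number of sets $J$ is at most
$$\sum_{i\le k}\binom di\le(d/s)^k(1+s/d)^d\le e^{s+k\ell}.$$
Take $u^2=2(4s+k\ell)$ and apply a union bound. ∎

### A.2 Proof of Lemma 2

Let $J$ be the union of $S$ and the supports of $\theta^t$ and $\theta^{t+1}$, and let $\xi=z^t-\theta^*$. The error $\theta^{t+1}-\theta^*$ vanishes outside $J$.

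A retained coordinate has error $|\xi_j|$. A discarded coordinate has error $|\theta_j^*|\le\tau_t+|\xi_j|$, so either $|\theta_j^*|\le(1+\eta)\tau_t$ or $|\theta_j^*|\le(1+1/\eta)|\xi_j|$. Therefore
$$\|\theta^{t+1}-\theta^*\|^2\le(1+1/\eta)^2\|\xi_J\|^2+\sum_j(\theta_j^*)^2\,\mathbb 1\{|\theta_j^*|\le(1+\eta)\tau_t\}.$$
By (4), $\|\xi_J\|\le\delta\rho(\theta^t)$ and $\tau_t^2\le(1+\delta)\lambda^2\rho^2(\theta^t)/n$. ∎

### A.3 Proof of Lemma 3

The sequence is positive, and it is nonincreasing because $F_{a,b}$ is monotone. Put $x_t=\nu^2+e_t$. For $t<T$, let $N_t$ count the indices with $bx_t/s<(\theta_j^*)^2\le bx_{t-1}/s$. Let $N_T$ count those with $0<(\theta_j^*)^2\le bx_{T-1}/s$.

These sets of indices are disjoint, so $\sum_tN_t\le s$. For $t<T$,
$$e_t-e_{t+1}=F_{a,b}(x_{t-1})-F_{a,b}(x_t)\le(a+bN_t/s)\,x_{t-1},$$
and likewise $e_T\le(a+bN_T/s)\,x_{T-1}$. Divide by $x_{t-1}$ and sum. ∎

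## B Auxiliary results for Theorem 2

### B.1 Proof of Lemma 4

In each block, list the $D=\lceil\eta^{-2}\rceil$ largest entries of the estimate. Suppose that the spike is not listed. Then either its estimate is at most $\eta\mu$, or $D$ zero entries have estimates above $\eta\mu$. In both cases, the squared error on the block is at least $(1-\eta)^2\mu^2$.

Consider a single block. Let $L_j$ be the likelihood ratio of a spike at $j$ against pure noise. When the spike is at $j$, we have $\log L_j\sim N(\gamma\mu^2/2,\gamma\mu^2)$, so $L_j>m^{1-\eta/2}$ with probability at most $m^{-\eta^2/16}$. On the complementary event, change measure to pure noise and average over $j$. This shows that any list of size $D$ contains the spike with probability at most
$$p:=m^{-\eta^2/16}+Dm^{-\eta/2}.$$

Equivalently, the largest posterior mass of a set of size $D$ has expectation at most $p$. The posterior factorizes over blocks, and the observations in different blocks are independent. So any $i$ specified spikes are all listed with probability at most $p^i$. For $m$ large, the probability that at least $\eta N$ spikes are listed is at most $2^Np^{\eta N}\le\exp(-\eta^3N\log m/32)$. ∎

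### B.2 Proof of Lemma 5

Under the unconditioned prior, the posterior is Gaussian with covariance $(\gamma+2s/R^2)^{-1}I_s$. Among balls of a given radius, the one centered at the mean has the most mass. The probability in question is thus at most
$$\mathbb P(\chi_s^2\le s/32)\le(e/32)^{s/2}\le e^{-s}.$$
By Markov's inequality, $\|\theta\|\le R$ has probability at least $1/2$. Conditioning on this event at most doubles the bound. ∎

### B.3 Proof of Proposition 1

We compare the true interaction with a simulation that guesses a few scalars, and otherwise sees the parameter only through a Gaussian channel.

**Step 1: Reductions.** Replace $X$, $y$, $\theta^*$, $e_t$ and $\gamma_t$ by $X\Sigma^{-1/2}$, $y/\sigma$, $\Sigma^{1/2}\theta^*/\sigma$, $e_t/\sigma^2$ and $\gamma_t\sigma^2/K$. Hardness is preserved, because $\Sigma\succeq I$ and because $\sqrt{\gamma/K}\,\Sigma^{1/2}\theta+g$ can be simulated from $\sqrt\gamma\,\theta+g$. Transforming the conclusion back costs the factor $K$.

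We may thus assume that $\Sigma=I$, $\sigma=1$ and $\gamma_t\ge(1+\eta)n/(1+e_{t-1})$, and that the parameter, now written $\theta$, satisfies $1+\|\theta\|^2\le M^2$. We must bound the probability that $\|\hat\theta-\theta\|^2<e_T$.

By conditioning on its seed, we may take the method to be deterministic. Put $k=BT$. By Gram–Schmidt, we may take the right queries $v_1,\dots,v_k$ to be orthonormal, and likewise the left queries $u_1,\dots,u_k$. At any time, let $V$ and $U$ collect the queries made so far, and let $P_V^\perp$ and $P_U^\perp$ project onto the orthogonal complements of their spans.

The new information in an answer is $x_j=P_U^\perp Xv_j$ for a right query, and $x_i'=P_V^\perp X^\top u_i$ for a left query. The rest of the answer is determined by earlier answers. The *transcript* consists of $y$ and these vectors.

**Step 2: The law of the transcript.** Fix $\theta$ and let $h_j=\langle v_j,\theta\rangle$. After $j$ right queries, put
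$$b=P_V^\perp\theta,\qquad\rho_j^2=1+\|b\|^2=\rho_0^2-\sum_{i\le j}h_i^2,\qquad q=\rho_j^{-2}P_U^\perp\Big(y-\sum_{i\le j}h_ix_i\Big).$$

The transcript consists of adaptively chosen linear functionals of the Gaussian pair $(X,w)$. Conditioning on it amounts to conditioning on $XV$, $X^\top U$ and $y$, with $U$ and $V$ held fixed. The only undetermined block of $X$ is $W=P_U^\perp XP_V^\perp$, and the only constraint on it is $Wb+P_U^\perp w=\rho_j^2q$.

Hence $W$ is conditionally Gaussian with mean $qb^\top$. In an orthonormal basis of the range of $P_U^\perp$, its rows are independent with covariance $P_V^\perp-bb^\top/\rho_j^2$. So $y\sim N(0,\rho_0^2I)$, and given the past,
$$x_j\sim N\Big(h_jq,\ \frac{\rho_j^2}{\rho_{j-1}^2}P_U^\perp\Big),\qquad x_i'\sim N\Big(\langle u_i,q\rangle\,b,\ P_V^\perp-\frac{bb^\top}{1+\|b\|^2}\Big).\tag{6}$$
Here $q$, $b$, $U$ and $V$ take their values just before the query.

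A left query removes from $q$ its component along $u_i$. By (6), the $j$-th right query replaces $q$ by
$$\frac{\rho_{j-1}^2q-h_jx_j}{\rho_j^2}=q+\sqrt{\rho_j^{-2}-\rho_{j-1}^{-2}}\;P_U^\perp g,\tag{7}$$
with $g$ independent of the past. Initially $q\sim N(0,\rho_0^{-2}I)$. The variances telescope and $\rho_j\ge1$, so $\mathbb E\|q\|^2\le n$ at all times. It follows from (6) that $\mathbb E\|x_j\|^2\le M^2n$.

**Step 3: The simulation.** Let $\varepsilon=1/(10n^2M^3)$. A *guess* is a tuple $(\tilde\rho_0^2,\tilde h_1,\dots,\tilde h_k)$ of integer multiples of $\varepsilon$ such that
$$\tilde\rho_0^2\le2M^2,\qquad|\tilde h_j|\le M,\qquad\tilde\rho_j^2:=\tilde\rho_0^2-\sum_{i\le j}\tilde h_i^2\ge1\quad\text{for all }j.$$
The set $\mathcal A$ of guesses has size at most $(3M^2/\varepsilon)^{k+1}$. Define $\tilde q$ like $q$, using the guessed values.

We define two joint laws for the parameter $\theta\sim\pi$, a guess and a transcript.

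- Under $\mathbb P$, the transcript is the true one. The guess rounds $\rho_0^2$ upward and each $h_j$ toward zero.
- Under $\mathbb Q$, the guess is uniform on $\mathcal A$ and independent of $\theta$. The method is run on $y\sim N(0,\tilde\rho_0^2I)$ and the answers
$$x_j\sim N\Big(\tilde h_j\tilde q,\ \frac{\tilde\rho_j^2}{\tilde\rho_{j-1}^2}P_U^\perp\Big),\qquad x_i'=P_V^\perp(\beta_i\theta+g_i),\qquad\beta_i:=\langle u_i,\tilde q\rangle,\tag{8}$$
where the $g_i$ are fresh standard Gaussian vectors.

We claim that
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le\log|\mathcal A|+k\log M+1\le Ck\log(2nM).\tag{9}$$
Under $\mathbb P$, the part of the guess used at any step is a function of $\theta$ and the past. By the chain rule, the divergence is therefore $\log|\mathcal A|$ plus the expected divergences between the $2k+1$ pairs of conditional Gaussian laws.

Put $\xi=3kM\varepsilon$. Under $\mathbb P$, we have $0\le\tilde\rho_j^2-\rho_j^2\le\xi$, and
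$$\tilde q-q=\tilde\rho_j^{-2}P_U^\perp\sum_{i\le j}(h_i-\tilde h_i)x_i+(\rho_j^2/\tilde\rho_j^2-1)\,q.$$
The moment bounds of Step 2 give
$$\big(\mathbb E\|\tilde q-q\|^2\big)^{1/2}\le4kM\varepsilon\sqrt n,\qquad\big(\mathbb E\|\tilde h_j\tilde q-h_jq\|^2\big)^{1/2}\le5kM^2\varepsilon\sqrt n.$$
The conditional divergences are bounded as follows.

- For $y$ and for each right query, the ratio $\omega$ of the two variances lies in $[(1+\xi)^{-1},1+\xi]$. It contributes at most $\frac n2(\omega-1-\log\omega)\le n\xi^2/2$.
- The means of a right query contribute at most $M^2\|\tilde h_j\tilde q-h_jq\|^2$.
- For a left query, the means contribute at most $\frac12M^2\|\tilde q-q\|^2$. The covariances differ only along $b$, where the true variance is $(1+\|b\|^2)^{-1}\ge M^{-2}$. This contributes at most $\log M$.

Apart from the $k$ terms $\log M$, each step costs at most $30nk^2M^6\varepsilon^2$ in expectation. Since $k\le n$, these costs sum to at most $1$. This proves (9).

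**Step 4: Information in the simulation.** Work under $\mathbb Q$ and condition on the guess, so that the $\tilde\rho_j$ are deterministic. Let
$$\bar q=\tilde q+\sum_i\beta_iu_i,$$
summing over the left queries made so far. A left query leaves $\bar q$ unchanged. By the calculation in (7), the $j$-th right query adds to it a centered, conditionally Gaussian vector with covariance at most $(\tilde\rho_j^{-2}-\tilde\rho_{j-1}^{-2})I$. So after round $t$,
$$\mathbb E_{\mathbb Q}\exp\langle f,\tilde\rho_{Bt}\,\bar q\rangle\le\exp(\|f\|^2/2)\qquad\text{for all }f\in\mathbb R^n.$$

Integrating over a Gaussian $f$ shows that the moment generating function of $\tilde\rho_{Bt}^2\|\bar q\|^2$ is at most that of $\chi_n^2$ on $[0,1/2)$. Since $\sum_i\beta_i^2\le\|\bar q\|^2$, the Chernoff bound gives
$$\mathbb Q\Big(\sum_{i\le Bt}\beta_i^2>\frac{(1+\eta)n}{\tilde\rho_{Bt}^2}\Big)\le e^{-\eta^2n/8}.\tag{10}$$

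Define $\check\theta_t=\sum_{j\le B(t+1)}\tilde h_jv_j$ for $0\le t<T$, and $\check\theta_T=\hat\theta$. Under $\mathbb Q$, the vector $\check\theta_t$ depends on $\theta$ only through the observations $o_i=\beta_i\theta+g_i$ with $i\le Bt$. We claim that
$$\mathbb Q\Big(\sum_{i\le Bt}\beta_i^2\le\gamma_t,\ \ \|\check\theta_t-\theta\|^2<e_t\Big)\le e^{-H}.\tag{11}$$

To see this, run the simulation until $\check\theta_t$ is computed, stopping early if the next observation would make $\sum\beta_i^2$ exceed $\gamma_t$. Then append one observation that brings the sum to exactly $\gamma_t$. Each coefficient is determined by the past, so $Z=\sum\beta_io_i$ has law $N(\gamma_t\theta,\gamma_tI)$ given $\theta$.

The likelihood of the whole record depends on $\theta$ only through $\exp(\langle Z,\theta\rangle-\gamma_t\|\theta\|^2/2)$. Thus $Z$ is sufficient, and any function of the record is a randomized estimator based on $\sqrt{\gamma_t}\,\theta+g$. On the event in (11) there is no early stop, so hardness gives the claim.

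**Step 5: Conclusion.** Let $\mathcal E$ be the union of the event $\{\|\check\theta_0-\theta\|^2<e_0\}$ and the events
$$\big\{\tilde\rho_{Bt}^2\ge1+e_{t-1},\ \ \|\check\theta_t-\theta\|^2<e_t\big\},\qquad t=1,\dots,T.$$
By (10) and (11), $\mathbb Q(\mathcal E)\le2(T+1)e^{-H'}$, where $H'=\min\{H,\eta^2n/8\}$.

Under $\mathbb P$, the rounding ensures that $h_j\tilde h_j\ge\tilde h_j^2$. Hence, for $1\le t\le T$,
$$\|\check\theta_{t-1}-\theta\|^2\le\|\theta\|^2-\sum_{j\le Bt}\tilde h_j^2\le\tilde\rho_{Bt}^2-1.$$
If $\|\hat\theta-\theta\|^2<e_T$, consider the first $t$ with $\|\check\theta_t-\theta\|^2<e_t$. The last display shows that $\mathcal E$ occurs.

Finally, data processing gives
$$\mathbb P(\mathcal E)\log\frac1{\mathbb Q(\mathcal E)}\le\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)+\log2.$$
If $H'\ge2\log(2T+2)$, then $\log(1/\mathbb Q(\mathcal E))\ge H'/2$, and (9) completes the proof. Otherwise, the claimed bound exceeds $1$ for $C$ large. ∎
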